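# Universal Approximation of Edge Density in Growing Graphs: A Sharp Threshold for the MODL Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MODL approach estimates the edge distribution of a directed multigraph by selecting the coclustering with the shortest description. It is known to be consistent when the vertex set is fixed and the number $m$ of edges tends to infinity. We let the number $n$ of vertices grow and determine how many edges the method needs. We first prove a finite-sample Hellinger risk bound, valid for every edge distribution and with no limit on the number of clusters. We then show that its remainder term $n\log n/m$ is sharp. On a noiseless graph with two unequal blocks and $n\ll m=O(n\log n)$, the best model has a diverging number of clusters and stays at constant distance from the truth, although the criterion still estimates the entropy consistently. Hence MODL is a universal approximator on growing graphs if and only if $m/(n\log n)\to\infty$. Multiplying the cost of the partitions by any fixed factor in $(1,2]$ lowers the threshold to $m/n\to\infty$, which is optimal.

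## I. Introduction

Call records, purchases and word occurrences can all be viewed as edges drawn from an unknown distribution on pairs of vertices. A coclustering summarizes this distribution by grouping the sources and the targets. Boullé [1] selects the groups with the MODL criterion $c(M)$, an exact code length with no user parameter. His main result [1, Theorem 3] states that the best model approaches the true edge distribution and that

$$\lim_{m\to\infty}\frac{c(M_{\rm Best})}{m}=H(V_S,V_T),\tag{1}$$

the entropy of a random edge.

The proof of (1) fixes the vertices and compares the best model with the one that has a cluster per vertex. Large graphs, however, have far fewer edges than pairs of vertices. A guarantee suited to them should have three properties:

1. Validity for all $m$ and $n$, with a rate of convergence.
2. No assumption on the degrees, the cluster sizes or the number of clusters.
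3. A sample size requirement that is necessary as well as sufficient.

In this paper, we give such a guarantee. We bound the Hellinger risk of the selected model by the best trade-off between approximation error and code length, plus $n\log n/m$. We prove a matching lower bound on a graph with two blocks, and we show how to remove the extra term.

Compared with [1], the upper bound contains (1) and supplies the convergence rate, which was studied there by simulation. The lower bound shows that the two conclusions of [1, Theorem 3] separate on sparse graphs. The value of the criterion converges once $m\gg n$, while the selected density needs $m\gg n\log n$.

Section II reviews earlier results, and Section III recalls the criterion. Section IV states and discusses the theorems, and Section V concludes. The proofs are in the Appendix.

## II. Related Work

### A. Stochastic blockmodeling

With a known number of blocks, likelihood and integrated likelihood estimators recover almost all labels once the mean degree diverges [2]. This extends to the degree-corrected profile likelihood [3]. In the same regime, Cerqueira, Leonardi and Matias [4] estimate the number of blocks consistently over a growing candidate set, by penalized maximum likelihood. Hu et al. [5] use a penalty that includes a tunable multiple of $n\log k$.

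Peixoto's description length [6] is close to MODL, but its partition prior depends on the cluster sizes. For conjugate criteria of this kind, Papamichalis and Ruane [7] give a threshold above which the maximum a posteriori labeling correlates with a planted partition. Their degree and number of labels are bounded.

We minimize over all partitions, as MODL prescribes. In this setting a diverging mean degree turns out to be insufficient.

### B. Non-parametric edge density estimation

Oracle inequalities and minimax rates for block approximations of Bernoulli graphs appear in [8]–[10]. Chhor, Klopp and Tsybakov [11] estimate low-rank probability matrices in total variation, under the sampling model used here. These works study other estimators and do not determine the risk of the MODL model.

### C. Minimum description length

Barron and Cover [12] bound the risk of two-part code estimators by an index of resolvability, provided the cost of the model is multiplied by a factor larger than one. Our upper bound follows their method. With factor one, which is the case of MODL, such bounds can fail for specially constructed priors [13], [14]. We show that the failure occurs for a criterion used in practice, on a well-specified block model, and we find its exact order. We know of no earlier result of this kind for block models.

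### D. Random graph coloring

Our lower bound uses a second moment computation over doubly stochastic overlap matrices, as Achlioptas and Naor [15] do for colorings. We amplify the resulting probability by concentration, following Frieze [16]. The new ingredients are an overlap inequality for pseudorandom constraints (Lemma 2) and a proof that no accurate model is as cheap as the spurious one it produces.

## III. MODL Approach for Graphs

### A. Notation

Let $S$ and $T$ be the source and target vertex sets, of sizes $n_S$ and $n_T$, and let $n=\max(n_S,n_T)\ge2$. The graph is a sequence $X$ of $m$ independent edges $(V_S,V_T)$ with law $P$ on $S\times T$. We write $P(X)$ for the probability of the sequence.

**Definition 1.** A *coclustering model* $M=(\sigma,\tau)$ is a partition $\sigma$ of $S$ and a partition $\tau$ of $T$ into nonempty clusters.

| Symbol | Meaning |
|---|---|
| $k$, $l$, $K=kl$ | numbers of source clusters, target clusters and coclusters |
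| $n_a$, $n_b$ | sizes of source cluster $a$ and target cluster $b$ |
| $m_{ab}$ | number of edges from $a$ to $b$ |
| $m_a$, $m_b$ | row and column sums of the table $(m_{ab})$ |
| $m_i$, $m_j$ | out-degree of $i\in S$ and in-degree of $j\in T$ |
| $\psi(r)$ | $r\log(e(1+m/r))$, an increasing function of $r$ |

Logarithms are natural. The affinity of two laws is $\sum\sqrt{pq}$, and $h^2(p,q)=1-\sum\sqrt{pq}$ is their squared Hellinger distance. The letters $C$ and $\kappa$ denote positive absolute constants that may change at each occurrence. "With high probability" (whp) means with probability tending to one.

### B. MODL Criterion

Let $B(n,k)$ count the partitions of $n$ elements into at most $k$ clusters. The cost of the partitions is

$$\Lambda(M)=\log n_S+\log n_T+\log B(n_S,k)+\log B(n_T,l).$$

It satisfies $\sum_Me^{-\Lambda(M)}\le1$ and $\Lambda(M)\le n\log(4K)$. The criterion of [1] is

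$$
\begin{aligned}
c(M)={}&\Lambda(M)+\log\binom{m+K-1}{K-1}+\sum_a\log\binom{m_a+n_a-1}{n_a-1}+\sum_b\log\binom{m_b+n_b-1}{n_b-1}\\
&+\log\frac{m!}{\prod m_{ab}!}+\log\frac{\prod m_a!}{\prod m_i!}+\log\frac{\prod m_b!}{\prod m_j!}.
\end{aligned}\tag{2}
$$

Let $M_{\rm Best}$ be any minimizer of $c$ over all models. For $0<\beta\le1$, let $M_\beta$ be any minimizer of $c_\beta=c+\beta\Lambda$.

## IV. Consistency of the Approach in Growing Graphs

### A. Edge Density Estimation

As in [1], a model gives the estimate

$$\hat P_M(i,j)=\frac{m_{ab}}m\,\frac{m_i}{m_a}\,\frac{m_j}{m_b},\qquad i\in a,\ j\in b.\tag{3}$$

Within a cluster that has no edge, we use the uniform law. If a model has more coclusters than edges ($K>m$), we replace $m_{ab}/m$ by its prior mean $1/K$. This convention does not affect model selection, and it never applies in the asymptotic regime of [1].

Let $P_M$ be (3) with true probabilities in place of frequencies. It minimizes $\mathrm{KL}(P\|\cdot)$ among the degree-corrected block laws on $M$. If $V_S^M$ and $V_T^M$ are the clusters of $V_S$ and $V_T$, the approximation error is

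$$\Delta(M)=\mathrm{KL}(P\|P_M)=I(V_S;V_T)-I(V_S^M;V_T^M).$$

We define the index of resolvability by

$$R=\min_M\left\{\Delta(M)+\frac{\psi(K)+2\psi(n)+n\log(4K)}m\right\}.$$

### B. Non-asymptotic Convergence

Theorem 1 says that any model with a short description gives an accurate density. It holds for all models at once, so it also covers the output of an optimization heuristic.

**Theorem 1.** *Let $0<\beta\le1$ and $t\ge0$. For every $P$, with probability at least $1-6e^{-t}$, all models satisfy*

$$m\,h^2(\hat P_M,P)\le\frac C\beta\Big[c_\beta(M)+\log P(X)+C(t+n+\log m)\Big].\tag{4}$$

*Proof.* See Appendix A.

It leads to a finite-sample form of (1).

**Theorem 2.** *For all $S$, $T$, $m$ and $P$, with $H=H(V_S,V_T)$,*

$$0\le\frac{\mathbb E\,c(M_{\rm Best})}m-H\le R,\qquad \mathbb E\left|\frac{c(M_{\rm Best})}m-H\right|\le R+\frac{2\log n+4}{\sqrt m},\tag{5}$$

$$\mathbb E\,h^2(\hat P_{M_{\rm Best}},P)\le C\left(R+\frac{n\log n}m\right),\qquad \mathbb E\,h^2(\hat P_{M_\beta},P)\le\frac{CR}\beta.\tag{6}$$

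*Proof.* See Appendix A.

For fixed vertex sets, the finest model gives $R=O(\log m/m)$. We thus recover [1, Theorem 3], with rates for both the criterion and the density.

### C. Sharpness of the Convergence Rate

Take $n_S=n_T=n$. Split $S=S_1\cup S_2$ and $T=T_1\cup T_2$ into blocks of sizes $s_1=\lfloor n/3\rfloor$ and $s_2=n-s_1$. Let $P_n^*$ draw a uniform source, and then a uniform target in the block with the same index. This is the pure block-diagonal graph of [1], with unequal blocks.

**Theorem 3.** *Let $P=P_n^*$. Suppose that $n\to\infty$, that $d=m/n\to\infty$ and that $d=n^{o(1)}$. Put $\lambda=\min(d,\log n)$. Then whp every minimizer $M$ of $c$ satisfies*

$$h^2(\hat P_M,P)\ge\kappa\min\left(1,\frac{n\log n}m\right)\qquad\text{and}\qquad K\ge e^{\kappa\lambda}.$$

*This holds with or without the convention for $K>m$.*

*Proof.* See Appendices B and C.

Here $R=O(\log d/d)=o(\lambda/d)$. By Theorems 2 and 3, the risk of MODL on this graph therefore has exact order $\min(1,n\log n/m)$.

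The mechanism is as follows. The prior charges $\log2$ per vertex for the true partition, which exceeds the entropy of $(1/3,2/3)$. Cutting the two blocks into $k$ and $2k$ equal pieces removes this overcharge, but the pieces must then be described. For large $k$, they can be fitted to the noise so well that the likelihood repays almost all of their cost. An accurate model cannot do as well. Either its cluster sizes are unbalanced, or many of its clusters have similar profiles, and both waste code length.

### D. Threshold for Universal Approximation

An arbitrary law on $n^2$ pairs cannot be learned from a sparse graph. We therefore consider the sequences for which coclustering is an adequate summary.

**Definition 2.** A sequence of laws $P_n$ on $[n]\times[n]$ is *approximable* if, for each $\varepsilon>0$, there is a number $K_\varepsilon$ such that every $P_n$ has a model with $K\le K_\varepsilon$ and $\Delta(M)\le\varepsilon$. An estimator is *universal with $m=m_n$ edges* if its Hellinger distance to $P_n$ tends to zero in probability for every approximable sequence.

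The class contains all degree-corrected block models with boundedly many blocks. It also contains the laws $P_n(i,j)\propto\theta_i\theta'_jw(u_i,v_j)$, where $w$ is a fixed positive continuous function on $[0,1]^2$ and the weights and positions are arbitrary.

**Theorem 4.** *Let $n\to\infty$.*

1. *The estimator $\hat P_{M_{\rm Best}}$ is universal if and only if $m/(n\log n)\to\infty$.*
2. *For each fixed $0<\beta\le1$, the estimator $\hat P_{M_\beta}$ is universal if and only if $m/n\to\infty$.*
3. *If $m/n\to\infty$, then $c(M_{\rm Best})/m-H(V_S,V_T)\to0$ in mean for every approximable sequence.*

*Proof.* See Appendix D.

No estimator improves on the second threshold. Product laws are approximable, and uniformly consistent estimation of a marginal on $n$ points requires $m/n\to\infty$ [17].

## V. Conclusion

We have extended the consistency theorem of the MODL approach to all graph sizes and found its sample size threshold. The unmodified criterion needs $m\gg n\log n$, and a slightly larger weight on the partition cost reduces this to $m\gg n$.

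The lower bound is asymptotic, with small constants, and concerns the global minimizer. It does not assert that a greedy heuristic finds the spurious model. It also uses the uniform prior on partitions, and we leave open whether size-dependent priors such as that of [6] have the same threshold.

## Appendix

We use standard facts from [18] and Agrawal's inequality [19, Theorem I.3]. If $\hat p$ is the empirical law of $m$ draws from a law $p$ on $r$ points, that theorem gives $\mathbb E\,e^{m\mathrm{KL}(\hat p\|p)/2}\le2^{r-1}$. Hence

$$\Pr\{m\,\mathrm{KL}(\hat p\|p)>2(r+t)\}\le e^{-t}.\tag{7}$$

We also use McDiarmid's inequality [20]. If $V$ is a function of $r$ independent variables, each of which can change it by at most $1$, then each tail of $V-\mathbb EV$ at distance $t$ is at most $e^{-2t^2/r}$.

### A. Proof of Theorems 1 and 2

We begin with three facts.

First, $Q_M(X)=e^{\Lambda(M)-c(M)}$ is a probability law on edge sequences. It is the mixture of the degree-corrected block laws on $M$, with independent uniform Dirichlet priors on the cocluster law and on each within-cluster law. Its factor for the sequence of coclusters is

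$$Q_M^{\rm cell}(X)=\binom{m+K-1}{K-1}^{-1}\frac{\prod m_{ab}!}{m!}.$$

Each factor of $Q_M$, being a mixture, is at most the corresponding maximum likelihood.

Second, the last three terms of (2) count the sequences with the same table and degrees as $X$. These sequences all have probability $P_M(X)$ under $P_M$, so there are at most $1/P_M(X)$ of them. Also $\binom{m+r-1}{r-1}\le e^{\psi(r)}$, and counting degree sequences gives

$$\prod_a\binom{m_a+n_a-1}{n_a-1}\le\binom{m+n_S-1}{n_S-1}.\tag{8}$$

Therefore

$$c(M)\le-\log P_M(X)+\Lambda(M)+\psi(K)+2\psi(n).\tag{9}$$

Third, let $Z$ be a law on $S\times T$ with cocluster law $z$ and marginals $Z_S,Z_T$. Let $Z'$ be the degree-corrected block law with cocluster law $q$, whose within-cluster laws are the conditionals of laws $r_S$ on $S$ and $r_T$ on $T$. Then

$$h(Z_M,Z')\le h(z,q)+2h(Z_S,r_S)+2h(Z_T,r_T).\tag{10}$$

To see this, change the source conditionals, then the target conditionals, then the cocluster law. The first change costs the distance from $Z_S$ to the law that has its cluster masses and the conditionals of $r_S$. That law is within $h(Z_S,r_S)$ of $r_S$, by data processing. The second change is similar, and the third costs $h(z,q)$.

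**Lemma 1.** *Let $\mathcal U$ be the uniform law on vectors $N\in\mathbb Z_{\ge0}^K$ with sum $m$. Let $p$ be a law on $K$ points, and let $u$ be the uniform one. Put $D=K$ if $K\le m$, and $D=m\,h^2(p,u)$ otherwise. There is an absolute constant $\kappa_0>0$ such that:*

*(i) the affinity of $\mathcal U$ and $\mathrm{Mult}(m,p)$ is at most $(m+K)^Ce^{-\kappa_0D}$;*

*(ii) $\mathcal U\{h^2(N/m,p)\le\kappa_0\}\le(m+K)^Ce^{-\kappa_0\min(K,m)}$.*

*Proof.* Put $\mu=m/K$, $\xi=\mu/(1+\mu)$ and $g(y)=(1-\xi)\xi^y$. Then $\mathcal U$ is the law of $K$ independent variables with law $g$, conditioned to have sum $m$. The conditioning event has probability

$$\frac K{m+K}\binom{m+K}m\xi^m(1-\xi)^K\ge(m+K+1)^{-2}.$$

Similarly, $\mathrm{Mult}(m,p)$ is a product of Poisson laws with mean vector $mp$, conditioned on an event of probability at least $1/(e\sqrt m)$. At the cost of a factor $(m+K)^C$, we may thus use independent coordinates.

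(i) Let $A$ be the affinity of $g$ and the Poisson law $f$ with mean $\nu\ge0$. It suffices to prove $-\log A\ge\kappa$ for $\mu\ge1$, and $-\log A\ge\kappa(\sqrt\nu-\sqrt\mu)^2$ for $\mu<1$.

The set $\{|y-\nu|\le2\sqrt\nu\}$ has $f$-mass at least $3/4$ and $g$-mass $O(\mu^{-1/2})$, uniformly in $\nu$. This settles large $\mu$. For $\mu$ in a compact subset of $[1,\infty)$, the affinity is continuous, is less than one, and tends to zero uniformly as $\nu\to\infty$. This settles all $\mu\ge1$.

Let $\mu<1$. The Cauchy–Schwarz inequality gives

$$A^2\le(1-\xi)\Big(\sum_y\xi^{y/2}\Big)\Big(\sum_yf(y)\xi^{y/2}\Big)\le2e^{-2\nu/7},$$

which suffices for $\nu\ge7$.

For $\nu\le7$, we use $-\log A\ge h^2(f,g)$. We have $2f(0)f(2)=f(1)^2$ and $g(0)g(2)=g(1)^2$, so one of the ratios $f(y)/g(y)$ with $y\le2$ is bounded away from one. Since $g(y)\ge\mu^2/8$ for $y\le2$, it follows that $h(f,g)\ge\kappa\mu$. Next put $\nu'=\log(1+\mu)$. Comparing the masses of $\{y\ge1\}$ gives

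$$\sqrt2\,h(f,g)\ge\left|\sqrt{1-e^{-\nu}}-\sqrt{1-e^{-\nu'}}\right|\ge\kappa\left|\sqrt\nu-\sqrt{\nu'}\right|.$$

As $|\sqrt\mu-\sqrt{\nu'}|\le\mu$, the two bounds give $h(f,g)\ge\kappa|\sqrt\nu-\sqrt\mu|$.

(ii) Let $Y\sim g$ and $\bar\mu=\max(\mu,1)$. The events $\{Y\le\bar\mu/4\}$ and $\{Y\ge\bar\mu\}$ each have probability at least $\kappa\min(\mu,1)$. For any $\nu$, we have $(\sqrt Y-\sqrt\nu)^2\ge\bar\mu/16$ throughout one of them. Thus

$$\mathbb E\,e^{-(\sqrt Y-\sqrt\nu)^2/\bar\mu}\le e^{-\kappa\min(\mu,1)}.$$

Multiply over the coordinates and apply Markov's inequality. Since $m/\bar\mu=K\min(\mu,1)=\min(K,m)$, the resulting bound is $e^{(2\kappa_0-\kappa)\min(K,m)}$. It suffices to take $\kappa_0\le\kappa/3$. ∎

**Proof of Theorem 1.** For a model $M$, write $\Lambda=\Lambda(M)$. Let $p$ be its true cocluster law, let $q$ be the one used by $\hat P_M$, and let $D$ be as in Lemma 1. For fixed $M$, each of the following inequalities fails with probability at most $e^{-\Lambda-t}$:

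$$
\begin{aligned}
&\text{(a)}\quad\log\frac{P(X)}{Q_M(X)}\ge-\Big(1+\frac\beta2\Big)(\Lambda+t)+\beta\kappa_0D-C\log(m+n),\\
&\text{(b)}\quad m\,h^2(P_M,P)\le\frac12\log\frac{P(X)}{P_M(X)}+\Lambda+t,\\
&\text{(c)}\quad m\,h^2(q,p)\le D+\Lambda+t,\\
&\text{(d)}\quad\log Q_M^{\rm cell}(X)-\sum m_{ab}\log p_{ab}\le\Lambda+t.
\end{aligned}
$$

For (a), put $W=Q_M(X)/P(X)$ and $s=2/(2+\beta)$. Since $\mathbb EW\le1$, Hölder's inequality gives $\mathbb EW^s\le(\mathbb E\sqrt W)^{2(1-s)}$. The table has law $\mathcal U$ under $Q_M$, so data processing and Lemma 1(i) bound $\mathbb E\sqrt W$. Markov's inequality for $W^s$ then gives (a).

For (b), apply Markov's inequality to $\sqrt{P_M(X)/P(X)}$, whose mean is at most $e^{-mh^2(P_M,P)}$. Inequality (c) follows from (7) and $2h^2\le\mathrm{KL}$ if $K\le m$, and from the definition of $D$ otherwise. Inequality (d) is Markov's inequality for a likelihood ratio.

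By (7), each of the two empirical vertex marginals satisfies $m\,\mathrm{KL}\le2(n+t)$, except with probability $e^{-t}$. Since $\sum_Me^{-\Lambda}\le1$, all these events hold together, for all models, with probability at least $1-6e^{-t}$.

Bound the within-cluster factors of $Q_M$ by their maximum likelihoods. The chain rule for KL and (d) give

$$\log\frac{Q_M(X)}{P_M(X)}\le\Lambda+t+4(n+t).$$

By (10) and (c), we also have $m\,h^2(\hat P_M,P_M)\le C(D+\Lambda+t+n)$. Together with (b), this yields

$$m\,h^2(\hat P_M,P)\le\log\frac{P(X)}{Q_M(X)}+C(D+\Lambda+t+n).$$

Finally, set $Y=c_\beta(M)+\log P(X)+2t+C\log(m+n)$. Then $Y\ge\log(P(X)/Q_M(X))$, and (a) gives $Y\ge\beta\Lambda/2+\beta\kappa_0D$. This proves (4). ∎

**Proof of Theorem 2.** Let $Y=c(M_{\rm Best})+\log P(X)$. By (9), $\mathbb EY\le mR$. Moreover $\mathbb Ee^{-Y}\le\sum_Me^{-\Lambda(M)}\le1$. Hence $\mathbb EY\ge0$ and $\mathbb E|Y|\le mR+2$.

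For one edge, $\Pr\{-\log P(V_S,V_T)>2\log n+t\}\le e^{-t}$. The standard deviation of $-\log P(V_S,V_T)$ is therefore at most $2\log n+\sqrt2$. Its mean is $H$, and (5) follows.

Let $t^*$ be the least $t\ge0$ for which (4) holds for all models. Then $\mathbb Et^*\le6$. By (9), $\mathbb E[c_\beta(M_\beta)+\log P(X)]\le2mR$. Also $n+\log m\le\psi(n)\le mR$. Taking expectations in (4) proves the bound for $M_\beta$. For $M_{\rm Best}$, use (4) with $\beta=1$, together with $\mathbb EY\le mR$ and $\Lambda\le n\log(4n^2)$. ∎

### B. Spurious Coclusters in a Uniform Random Graph

For a doubly stochastic $k\times k$ matrix $U$, put $J(U)=k^{-1}\sum U_{aa'}\log(kU_{aa'})$. For $F\in\{0,1\}^{k\times k}$, put

$$\pi_1=\frac1{k^2}\sum_{a,b}(1-F_{ab}),\qquad\pi_2(U,W)=\frac1{k^2}\sum_{a,a',b,b'}U_{aa'}W_{bb'}(1-F_{ab})(1-F_{a'b'}).$$

**Lemma 2.** *For all large $k$ and all $0<p\le1/4$, there is an $F$ such that $G=(F_{ab}-p)$ has operator norm at most $2k^{5/6}$ and, for all doubly stochastic $U$ and $W$,*

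$$\log\frac{\pi_2(U,W)}{\pi_1^2}\le\frac{J(U)+J(W)}{2\log k}\log\frac1{1-p}+Ck^{-1/8}.$$

*Proof.* Let $v=p(1-p)$, and draw the entries of $F$ independently with mean $p$. By Hoeffding's inequality and a union bound, there is an outcome for which all entries of $GG^\top/k-vI$ and $G^\top G/k-vI$ are at most $k^{-1/3}$ in absolute value. Fix this outcome. The norm bound follows, and it gives

$$\pi_1=1-p+O(k^{-1/6}),\qquad\pi_2=(1-p)^2+\Phi(U,W)+O(k^{-1/6}),$$

where

$$\Phi(U,W)=k^{-2}\sum U_{aa'}W_{bb'}G_{ab}G_{a'b'}=k^{-2}\langle UG,GW\rangle.$$

For doubly substochastic matrices, the Cauchy–Schwarz inequality and the entry bounds give, in terms of Frobenius norms,

$$\Phi(U,W)^2\le\left(\frac vk\|U\|_F^2+k^{-1/3}\right)\left(\frac vk\|W\|_F^2+k^{-1/3}\right).\tag{11}$$

Let $\theta=k^{-1/4}$. Form $U^+$ and $W^+$ by setting the entries smaller than $\theta$ to zero. For $r=1,2$, put

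$$x_r=\frac1k\sum(U^+_{aa'})^r,\qquad y_r=\frac1k\sum(W^+_{bb'})^r,\qquad\rho=\min(x_1y_1,\sqrt{x_2y_2})\in[0,1].$$

*Upper bound on $\Phi$.* We have $\|U-U^+\|_F^2\le k\theta$, and likewise for $W$. By bilinearity and (11),

$$\Phi(U,W)\le\Phi(U^+,W^+)+O(k^{-1/8}),\qquad\Phi(U^+,W^+)\le v\sqrt{x_2y_2}+O(k^{-1/6}).$$

For a second bound, use $G_{ab}G_{a'b'}\le(G_{ab}^2+G_{a'b'}^2)/2$ and $G_{ab}^2=v+(1-2p)G_{ab}$. The row and column sums of $U^+$ and $W^+$ lie in $[0,1]$, so $\Phi(U^+,W^+)\le vx_1y_1+\|G\|/k$.

Thus $\Phi(U,W)\le v\rho+O(k^{-1/8})$, and

$$\log\frac{\pi_2}{\pi_1^2}\le\log\Big(1+\frac{p\rho}{1-p}\Big)+O(k^{-1/8})\le\rho^{3/4}\log\frac1{1-p}+O(k^{-1/8}).\tag{12}$$

The last step holds because $w^{-3/4}\log(1+w)$ is increasing on $(0,1/3]$.

*Lower bound on $J$.* By concavity,

$$\log z\ge-\tfrac14(1-z+\theta)\log k\qquad(\theta\le z\le1).\tag{13}$$

The entries of $U^+$ therefore contribute at least $\frac14(3x_1+x_2-\theta)\log k$ to $J(U)$. By the log-sum inequality, the other entries contribute at least

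$$(1-x_1)\log(1-x_1)\ge-\tfrac14\big(x_1(1-x_1)+\theta\big)\log k.$$

Here we use (13) if $1-x_1\ge\theta$, and the monotonicity of $z\log z$ on $[0,\theta]$ otherwise. Hence

$$J(U)\ge\tfrac14(2x_1+x_1^2+x_2-2\theta)\log k.$$

Add the same bound for $W$ and apply the arithmetic-geometric mean inequality twice:

$$J(U)+J(W)\ge(\sqrt\rho+\rho-\theta)\log k\ge(2\rho^{3/4}-\theta)\log k.$$

With (12), this proves the lemma. ∎

Write $\hat I(M)$ for the mutual information of the normalized table of $M$.

**Lemma 3.** *Draw $r$ independent uniform edges on $[s]\times[s]$. Suppose that $k\to\infty$, $k\le s^{1/4}$ and $r\ge8s\log k$. Then whp, uniformly in $r$ and $s$, some model with $k$ clusters on each side satisfies*

$$r\hat I\ge2s\log k-Crk^{-1/17}.$$

*Proof.* Let $s'=k\lfloor s/k\rfloor$, and define $p$ by $r\log\frac1{1-p}=2s'\log k$. Then $p\le1/4$, and we take $F$ from Lemma 2. Given labelings $\sigma,\tau$ with values in $[k]$, call an edge $(i,j)$ *forbidden* if $F_{\sigma(i)\tau(j)}=1$.

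First draw the edges on $[s']\times[s']$ and consider only labelings with equal class sizes. Let $Z$ count the pairs $(\sigma,\tau)$ with no forbidden edge.

For two independent uniform such labelings, the overlap $U_{aa'}=(k/s')|\sigma^{-1}(a)\cap\sigma'^{-1}(a')|$ is doubly stochastic. It takes at most $(s'+1)^{k^2}$ values. By the method of types, each value $U$ has probability at most $(s'+1)^{2k}e^{-s'J(U)}$. With independent overlaps $U$ and $W$ on the two sides, Lemma 2 gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\left(\frac{\pi_2(U,W)}{\pi_1^2}\right)^r\le(s'+1)^{2k^2+4k}e^{Crk^{-1/8}}=e^{O(rk^{-1/8})}.$$

Let $V$ be the minimum number of forbidden edges over these labelings. The second moment bound and McDiarmid's inequality give

$$e^{-Crk^{-1/8}}\le\Pr\{V=0\}\le e^{-2(\mathbb EV)^2/r}.$$

Hence $\mathbb EV=O(rk^{-1/16})$. A second application of McDiarmid's inequality gives $V=O(rk^{-1/16})$ whp.

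Now return to $[s]\times[s]$. Resample uniformly in $[s']\times[s']$ each edge that falls outside it, and take the labelings just found. The expected number of resampled edges is at most $2rk/s$, so whp there are at most $rk^{-1/16}$ of them. On each side, give distinct labels to the leftover vertices. In the original graph, a fraction $w=O(k^{-1/16})$ of the edges is then forbidden, and each cluster has at most $2s/k$ vertices.

Since $\mathbb E\sum_im_i^2\le2r^2/s$, whp $\sum_im_i^2\le k^{1/12}r^2/s$, and likewise for the targets. Both empirical cluster marginals then have squared Euclidean norm at most $2k^{-11/12}$. By the norm bound on $G$, their product gives the set $\{F=1\}$ a mass $p'=p+O(k^{-1/12})$.

Apply data processing to this set. With $H_2$ the binary entropy,

$$\hat I\ge(1-w)\log\frac1{1-p'}-H_2(w)\ge\log\frac1{1-p}-O(k^{-1/17}).$$

Since $s-s'<k$, the claim follows. ∎

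### C. Proof of Theorem 3

The hypotheses imply $\lambda\to\infty$ and $\log d=o(\lambda)$. Put

$$\gamma=\min(1/400,\kappa_0/200),\qquad L=ne^{-\gamma\lambda},\qquad L'=ne^{-\gamma\lambda/2}.$$

Then $L'\gg L\ge n^{1-\gamma}$. Let $\mathcal Z$ be the set of the $\binom n{s_1}^2$ possible choices of $(S_1,T_1)$, and let $P_z$ be the two-block law for the choice $z$.

The $2\times2$ table of block probabilities of $P_z$ has determinant tending to $2/9$, whereas that of a product law has determinant zero. So for large $n$, the law $P_z$ is at squared Hellinger distance more than an absolute constant $\kappa_1>0$ from all product laws. We set

$$\zeta=\min(\kappa_0,\kappa_1,\gamma/3200).$$

**Step 1: separating the degree terms.** Define

$$\bar Q_M=Q_M^{\rm cell}\prod_an_a^{-m_a}\prod_bn_b^{-m_b},\qquad\bar P_M(i,j)=\frac{m_{ab}}{m\,n_an_b}.$$

Then $\bar Q_M$ is a law on sequences under which the table has law $\mathcal U$, and $\bar Q_M(X)\le\bar P_M(X)$. With $\varphi(r,s)=\sum_{y=0}^{r-1}\log(1+y/s)$, formula (2) reads

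$$c(M)=\Lambda(M)-\log\bar Q_M(X)+\sum_a\varphi(m_a,n_a)+\sum_b\varphi(m_b,n_b)-\sum_i\log m_i!-\sum_j\log m_j!.$$

Let $\chi(y)=\int_0^y\log(1+w)\,dw$. This function is convex, and

$$s\chi(r/s)-\log(1+r)\le\varphi(r,s)\le s\chi(r/s).$$

Put $\Xi=2n\chi(d)-\sum_i\log m_i!-\sum_j\log m_j!$, which does not depend on $M$. Jensen's inequality gives $\sum_an_a\chi(m_a/n_a)\ge n\chi(d)$ and $\sum_a\log(1+m_a)\le\psi(k)$. Hence

$$c(M)\ge\Xi+\Lambda(M)-\log\bar Q_M(X)-\psi(k)-\psi(l).\tag{14}$$

The model with one cocluster costs at most $\Xi+2(m+1)\log n$. Compare $M$ with it, using (8) and the usual entropy bounds on multinomial coefficients:

$$c(M)\le\Xi+2m\log n+n\log K-m\hat I(M)+O(K\log m).\tag{15}$$

**Step 2: a cheap model.** Let $r_1$ and $r_2$ be the numbers of edges in the two blocks. Whp $r_1/s_1$ and $r_2/s_2$ both exceed $0.9d$. Conditionally on these numbers, apply Lemma 3 to the first block with $k_0=\lfloor e^{\lambda/20}\rfloor$ clusters, and to the second with $2k_0$ clusters.

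The resulting model $M^+$ has $3k_0$ clusters on each side. Its table is block-diagonal, so

$$m\hat I(M^+)\ge mH_2(r_1/m)+2s_1\log k_0+2s_2\log(2k_0)-O(mk_0^{-1/17}).$$

The quantity $2m\log n-mH_2(r_1/m)+\log P(X)$ equals $m$ times the KL divergence of the empirical block proportions from the true ones. By (7), it is at most $\log n$ whp. Moreover, Stirling's formula gives

$$2n\log(3k_0)-2s_1\log k_0-2s_2\log(2k_0)=2n\log3-2s_2\log2=\log|\mathcal Z|+O(\log n).$$

The errors add up to $O(nde^{-\lambda/340}+n^{1/10}\log n)=o(L)$. Thus (15) gives

$$c(M^+)\le\Xi-\log P(X)+\log|\mathcal Z|+L.$$

Sources and targets play symmetric roles, so from now on we consider only models with $k\ge l$. By (14), whp every such minimizer of $c$ is *cheap*, meaning that

$$\frac{P(X)}{|\mathcal Z|}\le e^{L+2\psi(k)-\Lambda(M)}\,\bar Q_M(X).\tag{16}$$

Call $M$ *accurate* for $P$ if $h^2(\bar P_M,P)\le\zeta\lambda/d$. Steps 3–6 show that whp no model is both cheap and accurate.

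**Step 3: lopsided models.** Let $l_0=\lfloor(\log n)/30\rfloor$. Call $M$ *lopsided* if $k\ge\sqrt n$ and $l\le l_0$. Since $B(n,j)\ge j^{n-j}$ and $B$ increases in $j$, such a model has $\Lambda(M)\ge\frac13n\log n$.

Both $\bar P_M$ and $P$ are constant on each of the at most $2nl_0$ sets $\{i\}\times(b\cap T_1)$ and $\{i\}\times(b\cap T_2)$. So $\log(\bar Q_M(X)/P(X))$ is at most $m$ times the empirical KL divergence on this grid, which depends only on $\tau$.

Apply (7) with $t=n\log l_0+n$, and take a union bound over the at most $l_0^n$ partitions $\tau$. Whp all lopsided models satisfy

$$\log\frac{\bar Q_M(X)}{P(X)}\le5nl_0\le\tfrac16n\log n.$$

Since $\log|\mathcal Z|+L+2\psi(n)=o(n\log n)$, none of them is cheap.

**Step 4: averaging over the position of the blocks.** Let $\omega(x)$ be the number of $z\in\mathcal Z$ with $P_z(x)>0$.

Suppose that $z$ disagrees with the true choice on $j$ sources and $j'$ targets. It moves $j/2$ vertices out of $S_2$ and $j'/2$ out of $T_2$, and it leaves at least half of each set in place. So a set of edges with $P$-mass at least $(j+j')/(4n)$ is impossible under $P_z$. Summing over $z$ gives

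$$\mathbb E\,\omega(X)\le(1+e^{-d/4})^{2n}=e^{o(L)}.$$

Hence $\omega(X)\le e^L$ whp.

Let $\mathcal C$ be a class of models defined by conditions on $(k,l)$. Let $E_z$ be the event that $\omega(X)\le e^L$ and that some $M\in\mathcal C$ is cheap and accurate for $P_z$. By relabeling the vertices, $P_z(E_z)$ does not depend on $z$. Average over $z$ and use (16). At most $e^L$ choices of $z$ contribute to any sequence $x$, so

$$P_z(E_z)\le e^{2L}\,\Sigma(\mathcal C),\qquad\Sigma(\mathcal C)=\sum_x\max_Me^{2\psi(k)-\Lambda(M)}\bar Q_M(x).\tag{17}$$

The maximum is over the $M\in\mathcal C$ that are accurate at $x$ for at least one of the two-block laws. An empty maximum is zero.

**Step 5: models with many coclusters.** Let $\mathcal C$ consist of the models that are not lopsided and have $K>L'$. They satisfy $l>l_0$. This holds by definition if $k\ge\sqrt n$, and otherwise because $l>L'/\sqrt n$.

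As $m/k\le dle^{\gamma\lambda/2}$, we get

$$\frac{\psi(k)}K\le\frac{2+\log l+\log d+\gamma\lambda/2}l\le15\gamma+o(1).$$

Also $\psi(k)\le\psi(n)=o(m)$. Therefore $4\psi(k)\le\frac12\kappa_0\min(K,m)$.

For fixed $M$, the cocluster law of $P_z$ is determined by the numbers $|a\cap S_1|$ and $|b\cap T_1|$. It thus takes at most $e^{2\psi(k)}$ values as $z$ varies. Accuracy forces the normalized table to lie within squared Hellinger distance $\kappa_0$ of one of these values.

Replace the maximum in (17) by a sum and apply Lemma 1(ii):

$$\Sigma(\mathcal C)\le n^C\sum_{M\in\mathcal C}e^{-\Lambda(M)+4\psi(k)-\kappa_0\min(K,m)}\le n^Ce^{-\kappa_0L'/2}.$$

The bound (17) therefore tends to zero.

**Step 6: models with few coclusters.** Let $\mathcal C$ consist of the models that are not lopsided and have $K\le L'$. Either $k<\sqrt n$ or $l>(\log n)/30$, so $\log k!\le k\log n\le31L'$. Since $B(n,k)\ge k^n/k!$,

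$$e^{-\Lambda(M)}\le\frac{e^{31L'}k^{-n}}{n^2B(n,l)}.\tag{18}$$

View $\sigma$ as a map from $S$ to $[k]$. Fix a *profile*, consisting of $k$, $\tau$, the sizes $(n_a)$ and the table $(m_{ab})$. We need only consider profiles realized by a pair $(x,\sigma)$ that is accurate for some $P_z$. We claim that

$$\sum_x\max_\sigma k^{-n}\bar Q_{(\sigma,\tau)}(x)\le e\sqrt m\,\exp\left(-\frac n{10}e^{-800\zeta\lambda}\right),\tag{19}$$

where the maximum is over the maps $\sigma$ that give this profile at $x$.

Put $\nu_a(j)=m_{ab}/(n_an_b)$ for $j\in b$. Let $f_a$ be the product of the Poisson laws with means $\nu_a(j)$, $j\in T$. If $(x_{ij})$ is the adjacency matrix of $x$, then

$$\bar Q_M(x)\le\bar P_M(x)=\frac{e^m}{m^m}\prod_{i,j}x_{ij}!\,\prod_if_{\sigma(i)}(x_{i\cdot}).$$

Each adjacency matrix comes from $m!/\prod x_{ij}!$ sequences, and $m!\,e^m/m^m\le e\sqrt m$.

Let $u$ be the uniform law on $[k]$. For both $w=u$ and $w=(n_a/n)$, we have $k^{-n}=e^{-n\mathrm{KL}(w\|u)}\prod_iw_{\sigma(i)}$. Maximize row by row, and then sum over all nonnegative integer matrices. For either choice of $w$, the left side of (19) is at most

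$$e\sqrt m\,\Big[e^{-\mathrm{KL}(w\|u)}\sum_y\max_aw_af_a(y)\Big]^n.\tag{20}$$

Suppose first that $(n_a/n)$ is at total variation distance more than $1/100$ from $u$. Take $w=(n_a/n)$. By Pinsker's inequality, the bracket is at most $e^{-1/5000}$. This gives (19), because $\lambda\to\infty$.

Otherwise take $w=u$. Choose $\sigma$ and $z$ that realize the profile accurately. Then

$$\sum_i\frac12\left\|\sqrt{\nu_{\sigma(i)}}-\sqrt{mP_z(i,\cdot)}\right\|_2^2=m\,h^2(\bar P_M,P_z)\le n\zeta\lambda.$$

The vertices of the larger source block share one row $\nu^*=mP_z(i,\cdot)$. Call a cluster $a$ *close* if $\|\sqrt{\nu_a}-\sqrt{\nu^*}\|_2^2\le200\zeta\lambda$. All but $n/100$ vertices of that block lie in close clusters. Since the sizes are nearly uniform, there are at least $(2/3-2/100)k>0.6k$ close clusters.

We also have $k\ge2$, because a product law cannot be accurate. So the close clusters contain at least $k/5$ disjoint pairs. For each pair $a,a'$, the affinity of $f_a$ and $f_{a'}$ is

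$$\exp\left(-\tfrac12\|\sqrt{\nu_a}-\sqrt{\nu_{a'}}\|_2^2\right)\ge e^{-400\zeta\lambda}.$$

The Cauchy–Schwarz inequality then gives $\sum_y\min(f_a(y),f_{a'}(y))\ge\frac12e^{-800\zeta\lambda}$. Use $\max(f_a,f_{a'})=f_a+f_{a'}-\min(f_a,f_{a'})$ on each pair. The bracket in (20) is at most $1-\frac1{10}e^{-800\zeta\lambda}$, and (19) follows.

It remains to sum over profiles. The factors $1/(n^2B(n,l))$ in (18) sum to at most one over $k$ and $\tau$. For each $k$ and $\tau$, there are at most $e^{2\psi(L')}$ choices of sizes and table. Since $800\zeta\le\gamma/4$ and $\psi(L')=O(\lambda L')$,

$$\log\big(e^{2L}\Sigma(\mathcal C)\big)\le2L+31L'+4\psi(L')+\log(e\sqrt m)-\frac n{10}e^{-\gamma\lambda/4}\longrightarrow-\infty.$$

**Step 7: conclusion.** By Steps 2–6, whp every minimizer of $c$ has $h^2(\bar P_M,P)>\zeta\lambda/d$.

Consider the estimate (3) without the convention. Its marginals are the empirical ones, while those of $P$ are uniform. Apply (10) with $Z$ the empirical law, $q$ its cocluster law, and $r_S,r_T$ uniform. By data processing, $h(\hat P_M,\bar P_M)\le4h(\hat P_M,P)$. Hence

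$$h^2(\hat P_M,P)\ge\frac{\zeta\lambda}{25d}=\frac\zeta{25}\min\left(1,\frac{n\log n}m\right).$$

If $K>m$ and the convention is used, then $\hat P_M$ is a product law, and the same bound holds.

Finally, (9) applied to the true two-block model shows that every minimizer has $c(M)+\log P(X)\le Cn\log d=o(n\lambda)$. Theorem 1 with $\beta=1$ and $t=n$ then forces $\Lambda(M)\ge\kappa n\lambda$ whp. Since $\Lambda(M)\le n\log(4K)$, the bound on $K$ follows. ∎

### D. Proof of Theorem 4

If $m/n\to\infty$, every approximable sequence has $R\le\varepsilon+o(1)$ for each $\varepsilon>0$. Thus $R\to0$, and Theorem 2 gives statement 3 and both sufficiency claims.

For necessity, use the approximable sequence $P_n^*$. Suppose first that $m/n$ is bounded along a subsequence. If $K>m$, then $\hat P_M$ is a product law and stays away from $P_n^*$. If $K\le m$, it gives no mass to sources of degree zero, so $h^2(\hat P_M,P_n^*)$ is at least half the proportion of such sources. This proportion has mean $(1-1/n)^m$, which is bounded away from zero. Hence neither estimator is universal.

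In the remaining case of statement 1, $m/n\to\infty$ and $m=O(n\log n)$ along a subsequence. Theorem 3 shows that $\hat P_{M_{\rm Best}}$ whp stays at constant distance from $P_n^*$ along it. ∎
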